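# Clustering without Synchronization: The Sharp Threshold for Joint Community Detection and Orthogonal Group Synchronization in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint community detection and $\mathrm O(d)$ synchronization with $n$ nodes, $K$ clusters and Gaussian noise of level $\sigma$, when $d$ grows with $n$. Every pair is measured, and no single measurement carries information about the clusters. Let $m=n/K$ and $\lambda=m/(\sigma^2d)$. For $\sqrt{\log n}\ll d\le n^{O(1)}$, we prove that the information-theoretic threshold for exact recovery of the clusters is
$$\lambda+\frac{d^2\lambda^3}{8m\log n}=1 .$$
Synchronization requires $\lambda\ge1$ even when the clusters are known. In high dimension, therefore, every node can be classified correctly while the alignments cannot be estimated at all. For $d\gg\sqrt n$, a polynomial-time algorithm attains the threshold. For $d\le n^{1/2-\varepsilon}$, a spectral algorithm succeeds above $\lambda=K$, and polynomials of degree $n^{\Omega(1)}$ fail below it. Thus two clusters already produce a low-degree computational gap, which closes near $d=\sqrt n$.

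## 1 Introduction

Heterogeneous data often consist of a few unknown objects, each observed many times in unknown orthogonal frames. Aligning two copies of one object estimates their relative frame, whereas aligning different objects returns a meaningless transform. The task is to find the clusters and the frames from these alignments. In cryo-electron microscopy the dimension $d$ of the frames is small. When learned embeddings are aligned, it can exceed the number of data points.

Fan, Khoo and Zhao [13, 14] introduced a probabilistic model for this task, and gave algorithms that estimate clusters and frames together. In [14] they also observed numerically that clustering becomes easier as $d$ increases, and left the explanation open. This raises three questions. How much can dimension help? Is synchronization necessary for clustering? When is the spectral method optimal?

We answer these questions for the additive noise model of [14, Appendix C] with all pairs measured. Here the graph is uninformative and every measurement has the same marginal law, so only consistency around cycles reveals the clusters. The thresholds for exact recovery, in terms of $\lambda=m/(\sigma^2d)$, are as follows.

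| Dimension | Information-theoretic | Polynomial time |
|---|---|---|
| $\sqrt{\log n}\ll d\le n^{1/2-\varepsilon}$ | $1$ | $K$, with a matching low-degree bound |
| $\sqrt n\ll d\ll\sqrt{n\log n}$ | $1$ | the same |
| $d^2=8\alpha m\log n$ | root of $\lambda+\alpha\lambda^3=1$ | the same |
| $d\gg\sqrt{n\log n}$ | $2(m\log n/d^2)^{1/3}$ | the same |

In the last two rows the threshold lies strictly below that of synchronization.

### 1.1 Related work and our contributions

The joint problem has been treated by semidefinite [13], spectral [14] and power methods [8]. Fan and Zhao [15] found its information limit for finite groups, with logarithmic degrees and exact measurements inside clusters. Under Gaussian noise, the guarantee of [14] requires $\sigma\lesssim(nd)^{-1/2}$. Our thresholds lie at $\sigma\gtrsim(n/d)^{1/2}$.

For a single cluster, error bounds appear in [17, 20], and conditional computational lower bounds for $d=n^{o(1)}$ appear in [19]. Second moment bounds based on sub-Gaussian priors were developed in [24]. Below the spectral threshold of a rank-one model, the likelihood ratio is governed by cycles and has bounded fluctuations [2, 3, 12]. In our setting its logarithm has order $d^2\lambda^2$, and we must resolve the effect of one node on events of probability about $1/n$.

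The Kesten–Stigum bound can be crossed in block models with more than $\sqrt n$ communities [7, 11]. Our transition at $d=\sqrt n$ is analogous, but occurs with two communities. Triangles are used in [5] to detect a community with hidden geometry.

Our contributions are:

1. the sharp exact recovery threshold, with a converse showing that the success probability tends to zero;
2. a polynomial-time algorithm attaining it for $d\gg\sqrt n$, including where synchronization is impossible;
3. matching algorithmic and low-degree thresholds for $d\le n^{1/2-\varepsilon}$.

The converse relies on a Gaussian convexity theorem of W.-K. Chen [9]. Convexity principles were recently combined with second moments for the critical Sherrington–Kirkpatrick model [10]. We use Chen's theorem to extract sharp overlap and Hellinger estimates from second moments.

### 1.2 Organization

Section 2 gives definitions and Section 3 the model. Section 4 presents the algorithm. Section 5 states the theorems and outlines the converse, and Section 6 concludes. Complete proofs are in the appendices.

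### 1.3 Notations

We write $\|\cdot\|$ for the operator or Euclidean norm, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Blocks have size $d\times d$. For a node set $C$, $Y_C$ is the corresponding principal block submatrix. A matrix term $o(1)$ is small in operator norm. We write $a\ll b$ for $a=o(b)$ and $a\lesssim b$ for $a=O(b)$. Constants may depend on $K$ and $\varepsilon$. "W.h.p." means with probability $1-o(1)$.

## 2 Preliminaries

**Definition 2.1 (GOE).** A GOE matrix is symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it.

**Definition 2.2 (Chebyshev polynomials).** Let $p_0=1$, $p_1(t)=t$ and $p_{k+1}=tp_k-p_{k-1}$. These are orthonormal for the semicircle law $\mu_{\rm sc}$ on $[-2,2]$.

**Definition 2.3 (Hollow part).** $M^\circ$ is $M$ with its diagonal blocks set to zero. It satisfies $\|M^\circ\|_F\le\|M\|_F$ and $\|M^\circ\|\le2\|M\|$.

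**Definition 2.4 (Row clustering).** Choose $K$ rows of a matrix as centers, minimizing the sum of squared distances from each row to its nearest center. Assign each row to that center. For fixed $K$ this takes polynomial time.

## 3 Problem setup

Fix $K\ge2$ and put $m=n/K$. The labels $\kappa(i)$ are independent and uniform on $\{1,\dots,K\}$, and $C_a=\kappa^{-1}(a)$. The frames $O_i$ are independent and Haar distributed on $\mathrm O(d)$. For $i<j$ let
$$A_{ij}=\begin{cases}O_iO_j^\top,&\kappa(i)=\kappa(j),\\ \text{an independent Haar matrix},&\kappa(i)\ne\kappa(j),\end{cases}$$
with $A_{ji}=A_{ij}^\top$ and $A_{ii}=I_d$. We observe
$$Y=A+\sigma W,$$
where $W$ is an independent $nd\times nd$ GOE matrix. This is the Gaussian noise model of [14] with $p=q=1$. The diagonal blocks carry no information and can be simulated.

Throughout, $K$ and $\sigma$ are known, $d\to\infty$, $d\le n^{O(1)}$, and $\varepsilon\in(0,1)$ is fixed. Define
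$$\lambda=\frac{m}{\sigma^2d},\qquad \alpha=\frac{d^2}{8m\log n},\qquad \mathcal I=\frac{d^2\lambda^3}{8m(1-\lambda)}\quad(\text{for }\lambda<1).$$
*Exact recovery* means finding $\kappa$ up to a permutation of the label names. An observer can lower $\lambda$ by adding noise, so all recovery problems are monotone in $\lambda$.

## 4 Algorithm

The algorithm refines a rough partition one node at a time, as is common for block models [1]. Fix an integer $B\ge10$. Put $\beta=1-2/B$, $\theta=\sqrt{\beta\lambda}$ and $\bar Y_C=Y_C/(\sigma\sqrt{|C|d})$.

> **Algorithm 1.** Split the nodes into $B$ fixed batches of nearly equal size. For each batch, let $S$ be the cyclically next batch and $V$ the union of the other $B-2$ batches.
>
> 1. *(Initialization)* Using only $Y_{V\cup S}$, partition $V$ into $\hat C_1,\dots,\hat C_K$. Match the names of the parts to those for the first batch by largest intersection.
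> 2. *(Filtering)* Compute $M_a=M(\hat C_a)$ as described below.
> 3. *(Assignment)* For each node $i$ of the batch, let $y_a$ be the block column $(Y_{ji})_{j\in\hat C_a}$. Assign $i$ to $\arg\max_a\operatorname{Tr}(y_a^\top M_ay_a)$.

### 4.1 Algorithm motivation

The following heuristic predicts the threshold. Multiply the measurements around a $k$-cycle and take the trace. The mean is $d$ if the cycle lies in one cluster and $0$ otherwise. The variance is about $(\sigma^2d)^k$. A node forms about $m^{k-1}/2$ such cycles with a given cluster. Their total squared signal-to-noise ratio is
$$\sum_{k\ge3}\frac{m^{k-1}}2\cdot\frac{d^2}{(\sigma^2d)^k}=4\mathcal I .$$
Comparing two clusters doubles this quantity and suggests the error probability $e^{-\mathcal I}$. For $\lambda<1$, the condition $\mathcal I>\log n$ is exactly $\lambda+\alpha\lambda^3>1$.

### 4.2 Filters and initializations

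The *polynomial filter* of degree $h$ plays the role of the sum over cycles:
$$M(C)=\Big(\sum_{k=1}^h\theta^kp_k(\bar Y_C)\Big)^\circ .$$
The *projector filter* is $M(C)=\Pi^\circ$, where $\Pi$ projects onto the top $d$ eigenvectors of $\bar Y_C$.

We use three initializations.

- **(T) Triangles.** For distinct $i,j\in V$ set $T_{ij}=\sum_{l\in S}\langle Y_{ij},Y_{il}Y_{lj}\rangle$, and set $T_{ii}=0$. Row-cluster the best rank-$K$ approximation of $T$.
- **(S) Spectral.** Let $\Pi$ project onto the top $Kd$ eigenvectors of $Y_V$. Row-cluster the matrix $(\|\Pi_{ij}\|_F)$.
- **(E) Exhaustive.** Among partitions of $V$ whose part sizes differ by at most one, maximize the minimum over $a$ of the top eigenvalue of $\bar Y_{\hat C_a}$.

Only (E) takes more than polynomial time.

## 5 Analysis

### 5.1 Main theorems

**Theorem 5.1 (Sharp threshold).**

1. If $\lambda+\alpha\lambda^3\le1-\varepsilon$, every estimator achieves exact recovery with probability $o(1)$.
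2. If $\lambda+\alpha\lambda^3\ge1+\varepsilon$ and $d^2\gg\log n$, some estimator achieves exact recovery w.h.p.

**Theorem 5.2 (Polynomial time).** A polynomial-time algorithm achieves exact recovery w.h.p. in each of the following cases:

1. $d\gg\sqrt n$ and $\lambda+\alpha\lambda^3\ge1+\varepsilon$;
2. $d^2\gg\log n$ and $\lambda\ge K+\varepsilon$.

**Theorem 5.3 (Low-degree barrier).** Let $x=\mathbf 1\{\kappa(1)=\kappa(2)\}-1/K$. Suppose $\lambda\le K-\varepsilon$ and $D^9\le n/(2K^6d^2)$. Every polynomial $f$ of degree at most $D$ in the entries of $Y$ satisfies
$$\mathbb E[f(Y)x]^2\lesssim\frac{d^2}{n^2}\,\mathbb E[f(Y)^2].$$

For $d\le n^{1/2-\varepsilon}$, this excludes any nonvanishing correlation up to degree $n^{\Omega(1)}$. It is evidence, rather than proof, that all efficient algorithms fail.

**Theorem 5.4 (The unsynchronized phase).** Suppose $\lambda\le1-\varepsilon$.

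1. Even given the labels, the alignments cannot be estimated: $d^{-1}\mathbb E\big\|\mathbb E[O_1O_2^\top\mid Y,\kappa]\big\|_F^2\lesssim1/n$.
2. If $d^2\lambda^3\ll n$, then $\mathbb P(\kappa(1)=\kappa(2)\mid Y)\to1/K$ in probability.
3. If $d^2\lambda^3\gg n$, a polynomial-time algorithm misclassifies $o(n)$ nodes w.h.p.

### 5.2 The sketch of proof

The main difficulty is Theorem 5.1(1). Revealing the other nodes' frames would make classification easy, so those frames must be integrated out. We proceed in four steps.

**Step 1: Determine the likelihood of one cluster.** Gaussian convexity bounds the Kullback–Leibler divergence by half the logarithm of the second moment. The polynomial filter shows that this bound is attained.

**Step 2: Control the overlap.** Comparing two nearby noise levels bounds an exponential moment of the overlap between posterior samples.

**Step 3: Add one node.** A second use of convexity turns this into a sharp lower bound on a Hellinger affinity.

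**Step 4: Pass to all nodes.** The labels retain conditional entropy $n^{\Omega(1)}$. The Poincaré inequality and de Bruijn's identity show that their log-posterior probability concentrates.

## 6 Discussion and conclusion

Dimension affects the joint problem in two ways. Once $d$ grows, searching over partitions has negligible statistical cost, which separates the information threshold from the spectral one. Once $d\gg\sqrt n$, triangles replace this search. From $d\asymp\sqrt{n\log n}$ onward, cycles determine every label at noise levels where the frames are lost.

Our results concern complete measurement graphs, fixed $K$ and growing $d$. We have not determined the computational threshold for $d$ within logarithmic factors below $\sqrt n$, or the corresponding thresholds on sparse graphs.

## Appendix A. Proof of the main theorems

### A.1 Important technical ingredients

**Theorem A.1 ([9, Theorem 1]).** Let $G$ be a standard Gaussian vector and $F$ a convex function with $\mathbb Ee^{tF(G)}<\infty$ for all $t>0$. Then $\phi(t)=t^{-1}\log\mathbb Ee^{tF(G)}$ is convex.

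**Theorem A.2 ([26, Theorem 2.2 and Section 2.5]).** Let $Z=v+G$, with $G$ standard Gaussian and independent of the bounded pair $(x,v)$. For every polynomial $f$ of degree at most $D$,
$$\mathbb E[f(Z)x]^2\le\mathbb E[f(Z)^2]\sum_{\ell=0}^D\frac1{\ell!}\sum_{i_1,\dots,i_\ell}\operatorname{cum}(x,v_{i_1},\dots,v_{i_\ell})^2,$$
where $\operatorname{cum}$ denotes the joint cumulant. (In [26], $x$ is a function of $v$. Replacing $x$ by $\mathbb E[x\mid v]$ changes neither side.)

The next four lemmas are proved in Appendix B.

**Lemma A.3.** For Haar $U\in\mathrm O(d)$ and any $M$, we have $\mathbb E\langle M,U\rangle^{2k}\le(2k-1)!!\,(\|M\|_F^2/d)^k$. Hence $\mathbb Ee^{\langle M,U\rangle}\le e^{\|M\|_F^2/(2d)}$.

In the *Gaussian model*, each block $A_{ij}$ between different clusters has independent $N(0,1/d)$ entries instead of being Haar.

**Lemma A.4.** If $d\lambda^2\ll n$, the laws of $(\kappa,(O_i),Y)$ in the two models have total variation distance $o(1)$.

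Except in Section A.4, we condition on the cluster sizes, which are $m+O(n^{2/3})$ with probability $1-O(1/n)$. In the next two lemmas and in Section A.3, we condition on all labels and frames. We may assume that each batch contains a fraction $(1+o(1))/B$ of each cluster.

For a node set $C$, put $N=|C|d$ and $\bar W=W_C/\sqrt N$. Let $X_{C,a}\in\mathbb R^{N\times d}$ have blocks $O_j\mathbf 1\{\kappa(j)=a\}$, $j\in C$. If it is nonzero, put $\Psi_{C,a}=X_{C,a}/\sqrt{|C\cap C_a|}$. The following is a uniform, growing-rank version of familiar facts about spiked matrices [4].

**Lemma A.5.** In the Gaussian model with $\lambda\lesssim1$, the following hold with probability $1-O(e^{-n})$, uniformly over $|C|\ge m/2$.

(a) We have $\|\bar W\|\le2+o(1)$ and
$$\bar Y_C=\bar W+\sum_a\frac{|C\cap C_a|}{\sigma\sqrt N}\Psi_{C,a}\Psi_{C,a}^\top+o(1).$$
For polynomials $f$ of bounded degree and coefficients, $N^{-1}\operatorname{Tr}f(\bar Y_C)=\int f\,d\mu_{\rm sc}+o(1)$.

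(b) Let $\Psi$ concatenate some of the $\Psi_{C,a}$, with $r$ columns in total. Let $H=\bar W+\vartheta\Psi\Psi^\top+o(1)$ be symmetric, with $0\le\vartheta\lesssim1$. For fixed $k$, $\Psi^\top p_k(H)\Psi=\vartheta^kI+o(1)$.

(c) If also $\liminf\vartheta>1$, the top $r$ eigenvalues of $H$ are $\vartheta+\vartheta^{-1}+o(1)$, and the others are at most $2+o(1)$. The projector $\Pi$ onto the top $r$ eigenvectors satisfies $\Psi^\top\Pi\Psi=(1-\vartheta^{-2})I+o(1)$.

**Lemma A.6.** Assume in addition that $d\lambda\to\infty$, and fix $\beta\in[3/4,1]$. With probability $1-O(e^{-n})$, the following hold for $M=M(C)$, uniformly over sets with $|C|=(\beta+o(1))m$ and $|C\setminus C_a|=o(n)$.

(a) Consider the polynomial filter of fixed degree $h$, where $h=1$ or $\lambda\gtrsim1$. Put $\rho=\sum_{k=1}^h\theta^{2k}$. Then $\|M\|_F^2\le(1+o(1))N\rho$, $\|M\|\lesssim\sqrt\rho$, and
$$\operatorname{Tr}(X_{C,b}^\top MX_{C,b})=(\mathbf 1\{b=a\}+o(1))N\rho .\tag{1}$$

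(b) For the projector filter with $\liminf\theta>1$, we have $\|M\|_F^2\le d$ and $\|M\|\le2$, and (1) holds with $\rho=1-\theta^{-2}$.

### A.2 Proof of Theorem 5.1(1) and Theorem 5.4(1)–(2)

**Step 1: One cluster.** Take $m$ nodes in one cluster, and stack their frames into $X\in\mathbb R^{md\times d}$. After division by $\sigma$, the data are
$$Z=\sqrt\lambda\,\xi(X)+G,\qquad \xi(X)=\sqrt{d/m}\,(O_iO_j^\top)_{i<j}.$$
Let $L_\lambda$ be the density of $Z$ with respect to the standard Gaussian law $Q$. Its logarithm is convex. Define
$$R(X,X')=\langle\xi(X),\xi(X')\rangle=\frac d{2m}\|X^\top X'\|_F^2-\frac{d^2}2,\qquad g(\lambda)=\frac{d^2}4\big(-\log(1-\lambda)-\lambda\big).$$

For independent $X,X'$, the matrix $X^\top X'$ is a sum of $m$ independent Haar matrices. Let $G_0$ be a standard Gaussian $d\times d$ matrix. For $\lambda<1$, Lemma A.3 gives
$$\mathbb E_QL_\lambda^2=\mathbb Ee^{\lambda R}=e^{-\lambda d^2/2}\,\mathbb Ee^{\sqrt{\lambda d/m}\langle G_0,X^\top X'\rangle}\le e^{-\lambda d^2/2}\,\mathbb Ee^{\lambda\|G_0\|_F^2/2}=e^{2g(\lambda)}.$$
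Apply Theorem A.1 to $\log L_\lambda$. Since $\phi(1)=0$ and $\phi(2)\le g$, we obtain
$$\mathbb E\,L_\lambda(Z)^s=\mathbb E_QL_\lambda^{1+s}\le e^{s(1+s)g(\lambda)},\qquad 0\le s\le1.\tag{2}$$
By Jensen's inequality and $s\downarrow0$, the divergence $\mathrm{KL}(\lambda)=\mathbb E\log L_\lambda(Z)$ is at most $g(\lambda)$.

The I-MMSE identity [18] states that
$$\mathrm{KL}'(\lambda)=\tfrac12\mathbb E\|\mathbb E[\xi\mid Z]\|^2,$$
which is nondecreasing in $\lambda$. Comparing with $\mathrm{KL}((1+\lambda)/2)$ gives $\mathrm{KL}'(\lambda)\lesssim d^2$ when $\lambda$ is bounded away from $1$. By symmetry, $\mathbb E\|\mathbb E[O_1O_2^\top\mid Z]\|_F^2\lesssim d/m$. Given $\kappa$, the data outside a cluster are independent of its frames and data. Also, for nodes in different clusters the conditional mean is zero. This proves Theorem 5.4(1).

In the next three lemmas, assume $\limsup\lambda<1$ and $d\lambda\to\infty$. Then $g(\lambda)\asymp\lambda g'(\lambda)\asymp d^2\lambda^2\to\infty$.

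**Lemma A.7.** $\log L_\lambda(Z)/g(\lambda)\to1$ in probability.

*Proof.* Passing to subsequences, assume $\lambda$ converges. Apply Lemma A.6(a) to the whole cluster, with $\beta=1$. Use $h=1$ if $\lambda\to0$, and any fixed $h$ otherwise. Let $u$ be the unit vector proportional to $(M_{ij})_{i<j}$. With probability $1-O(e^{-n})$,
$$\langle u,\xi\rangle=\sqrt{\frac d{2m}}\,\frac{\operatorname{Tr}(X^\top MX)}{\|M\|_F}\ge(1-o(1))\,d\sqrt{\rho/2}.$$
The exceptional event contributes negligibly to the mean, since $\|\xi\|\le n^{O(1)}$. Cauchy–Schwarz gives $\mathrm{KL}'(\lambda)\ge(1-o(1))d^2\rho/4$. Letting $h\to\infty$ in the second case, we get in both cases
$$\mathrm{KL}'(\lambda)\ge(1-o(1))\frac{d^2\lambda}{4(1-\lambda)}=(1-o(1))g'(\lambda).$$
Apply this at $t\lambda$ for each $t\in(0,1)$ and integrate. Fatou's lemma gives $\mathrm{KL}(\lambda)\ge(1-o(1))g$.

On the other hand, (2) with $s=g^{-1/2}$ gives $\mathbb E(\log L_\lambda(Z)-g)_+\le e\sqrt g$. Together these imply $\mathbb E|\log L_\lambda(Z)-g|=o(g)$. ∎

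**Step 2: The overlap.** Let $\pi_Z$ be the posterior law of $X$.

**Lemma A.8.** If $0<a\ll\lambda$, then w.h.p. over $(X,Z)$,
$$\log\int e^{aR(X,X')}\,\pi_Z(dX')\le(1+o(1))\,2a\,g'(\lambda).\tag{3}$$

*Proof.* Fix a small $\delta>0$. The vector $Z'=Z+\delta\sqrt\lambda\,\xi(X)$ follows the same model with parameter $\lambda'=(1+\delta)^2\lambda$. By the formula for the Gaussian likelihood,
$$\int e^{\delta\lambda R(X,X')}\,\pi_Z(dX')=\frac{L_\lambda(Z')}{L_\lambda(Z)}.$$
The ratio $L_\lambda(Z')/L_{\lambda'}(Z')$ has mean one. By Markov's inequality and Lemma A.7 at $\lambda$ and $\lambda'$, the logarithm of the last display is w.h.p. at most
$$g(\lambda')-g(\lambda)+o(g(\lambda))=(1+O(\delta)+o(1))\,2\delta\lambda g'(\lambda).$$
Eventually $a\le\delta\lambda$. Jensen's inequality then bounds the left side of (3) by $a/(\delta\lambda)$ times this quantity. Let $\delta\downarrow0$ slowly. ∎

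**Step 3: One new node.** Let $y\in\mathbb R^{md\times d}$ be the measurements between the cluster and a new node, divided by $\sigma$. Work in the Gaussian model, and put $\gamma=\lambda/m=1/(\sigma^2d)$ and $\nu=md^2$.

If the node belongs to the cluster, then $y=v+G$ with $v=XU/\sigma$ and $U$ Haar, so $\|v\|_F^2=\nu\gamma$. Otherwise $y\sim N(0,(1+\gamma)I_\nu)$, independently of $Z$. Call the two laws of $(Z,y)$ respectively $P_1$ and $P_0$.

**Lemma A.9.** $\displaystyle\int\sqrt{dP_0\,dP_1}\ge(1-o(1))\,e^{-(1+o(1))\mathcal I/2}$.

*Proof.* Let $s=2(1+\gamma)/(2+\gamma)=1+\gamma/2+O(\gamma^2)$ and $a=s^2\gamma^2m$. Then $a\ll\lambda$ and $2ag'(\lambda)=(4+o(1))\mathcal I$.

Let $\mathcal G_Z$ be the set of $X$ satisfying (3). By Lemma A.8, $w=\pi_Z(\mathcal G_Z)\to1$ in probability. Fix $Z$ with $w>0$ and define
$$\tilde L(y)=\int_{\mathcal G_Z}\mathbb E_U\,e^{\langle y,v\rangle-\nu\gamma/2}\,\pi_Z(dX).$$
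Write $\varphi_t$ for the density of $N(0,tI_\nu)$. The conditional density of $y$ under $P_1$ is at least $\tilde L\varphi_1$. Also $\sqrt{\varphi_1\varphi_{1+\gamma}}=c_0\varphi_s$, where
$$\log c_0=\frac\nu4\log(1+\gamma)-\frac\nu2\log(1+\gamma/2)=-\frac{\nu\gamma^2}{16}+O(\nu\gamma^3).$$
Thus the conditional affinity is at least $c_0e^{\phi(1/2)/2}$, where $\phi$ is associated with the convex function $G\mapsto\log\tilde L(\sqrt sG)$.

Gaussian integration gives $\phi(1)=\log w+(s-1)\nu\gamma/2$. For two samples $v,v'$, Lemma A.3 gives
$$\mathbb E_{U,U'}e^{s\langle v,v'\rangle}\le\exp\Big(\frac{s^2\|X^\top X'\|_F^2}{2d\sigma^4}\Big)=\exp\Big(\frac{s^2\nu\gamma^2}2+aR(X,X')\Big).$$
By the definition of $\mathcal G_Z$, therefore,
$$2\phi(2)\le(s-1)\nu\gamma+\frac{s^2\nu\gamma^2}2+(4+o(1))\mathcal I .$$
Theorem A.1 gives $\phi(1/2)\ge\frac32\phi(1)-\frac12\phi(2)$. Hence the logarithm of the conditional affinity is at least
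$$\frac34\log w+\Big(-\frac1{16}+\frac18-\frac1{16}\Big)\nu\gamma^2-O(\nu\gamma^3)-(1+o(1))\frac{\mathcal I}2 .$$
The quadratic terms cancel, and $\nu\gamma^3\lesssim\mathcal I/m$. Average over $Z$. ∎

*Proof of Theorem 5.4(2).* By monotonicity, we may replace $\lambda$ by $\max(\lambda,d^{-2/3})$. Then $d\lambda\to\infty$, $\mathcal I\to0$, and Lemma A.4 applies. Reveal all labels except $\kappa(1)$. Add labelled nodes until the clusters have a common size $(1+o(1))m$; this can only help.

By Lemma A.9, $P_0$ and $P_1$ have total variation distance $o(1)$. Under each value of $\kappa(1)$, the relevant data therefore have a law within $o(1)$ of $P_0^{\otimes K}$. So $\kappa(1)$ is asymptotically independent of $Y$ and the other labels. ∎

**Step 4: Proof of Theorem 5.1(1).** By monotonicity, assume $\lambda+\alpha\lambda^3=1-\varepsilon$. Then $d\lambda\to\infty$ and $d^2\lambda^4\lesssim n\log n$, so we may use the Gaussian model. Discard the diagonal blocks.

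For a size vector $\mathbf m$, let $\mathsf s(\mathbf m)$ be the optimal probability of outputting $\kappa$ itself, given these sizes. Allowing permutations of the names gains at most a factor $K!$. It suffices to show $\mathsf s(\mathbf m)\to0$ whenever all $m_a=(1+o(1))m$. Guessing that the last node has label $a$ shows that
$$\mathsf s(\mathbf m+e_a)\ge\frac{m_a+1}{n+1}\,\mathsf s(\mathbf m).\tag{4}$$

Consider $n+1$ nodes, with $\kappa$ uniform over labelings whose size vector is $\mathbf m+e_1$ or $\mathbf m+e_2$. Each of these two classes has probability $1/2+o(1)$. At noise variance $u$, put
$$F_u=-\log\mathbb P(\kappa\mid Y),\qquad\mathsf H(u)=\mathbb EF_u .$$
Let $u_0=\sigma^2/(1+\varepsilon/10)$. At this variance $\lambda+\alpha\lambda^3\le1-\varepsilon/2$, so $\mathcal I\le(1-\varepsilon/2)\log n$.

*The entropy is large.* Work at variance $u_0$ and fix a node $i$. With probability $(1+o(1))/K$, the other labels have sizes $\mathbf m$. Given such labels, $\kappa(i)$ is uniform on $\{1,2\}$. Pad these two clusters to a common size, which changes $\mathcal I$ by a factor $1+o(1)$. Deciding $\kappa(i)$ then amounts to testing $P_1\otimes P_0$ against $P_0\otimes P_1$.

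Let $\Lambda,\Lambda'$ be independent copies of $dP_1/dP_0$ under $P_0$. The Bayes error is $\eta/2$, where
$$\eta=\mathbb E\min(\Lambda,\Lambda')=\int_0^\infty\mathbb P(\Lambda>t)^2\,dt .$$
Markov's inequality and Cauchy–Schwarz give
$$\mathbb E\sqrt\Lambda\le\frac2n+\int_{n^{-2}}^{n^2}\frac{\mathbb P(\Lambda>t)}{2\sqrt t}\,dt\le\frac2n+\sqrt{\eta\log n}.$$
Lemma A.9 now yields $\eta\ge n^{-1+\varepsilon/3}$. The conditional entropy of a binary variable is at least its Bayes error. By the chain rule,
$$\mathsf H(u_0)\ge\sum_iH\big(\kappa(i)\mid Y,(\kappa(j))_{j\ne i}\big)\ge n^{\varepsilon/4}.$$

*The log-posterior concentrates.* De Bruijn's identity, applied to $Y$ and to $Y$ given $\kappa$, gives
$$\mathsf H'(u)=\tfrac12\mathbb E\|\nabla_YF_u\|^2\ge0 .$$
Since $\int_{u_0}^{\sigma^2}\mathsf H'/\mathsf H^2\,du\le n^{-\varepsilon/4}$, some $u\in[u_0,\sigma^2]$ satisfies $\sigma^2\mathsf H'(u)=o(\mathsf H(u)^2)$.

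Given labels and frames, the observations are independent Gaussians of variance at most $u+1/d\le2\sigma^2$. We apply the Gaussian Poincaré inequality, as is done for information densities in [25]:
$$\mathbb E\operatorname{Var}\big(F_u\mid\kappa,(O_i)\big)\le4\sigma^2\mathsf H'(u)=o(\mathsf H(u)^2).$$
The model is invariant under node permutations and under $Y_{ij}\mapsto U_iY_{ij}U_j^\top$ for orthogonal $U_i$. So the conditional law of $F_u$ depends only on the size class. In one class its mean is at least $\mathsf H(u)$. In that class, $F_u\ge\mathsf H(u)/2$ w.h.p. by Chebyshev's inequality.

Every estimator satisfies $\mathbb P(\hat\kappa=\kappa,\ F_u\ge t)\le e^{-t}$. Hence its success probability in that class is $o(1)$ at variance $u$, and by monotonicity also at $\sigma^2$. Now (4) gives $\mathsf s(\mathbf m)\to0$. ∎

### A.3 Proof of Theorems 5.1(2), 5.2 and 5.4(3)

**Lemma A.10.** In the Gaussian model with $\lambda\lesssim1$, the initialization misclassifies $o(n)$ nodes w.h.p. in each of these cases:

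- (T), when $d^2\lambda^3\gg n$;
- (S), when $\liminf\beta\lambda>K$;
- (E), when $\liminf\beta\lambda>1$.

*Proof.* Let $J_{ij}=\mathbf 1\{\kappa(i)=\kappa(j)\}$ on $V$. Its rows take $K$ values, each repeated $\Theta(n)$ times, at mutual squared distances $\Theta(n)$. If $\|\hat J-J\|_F=o(n)$, row clustering of $\hat J$ has cost $o(n^2)$ and thus makes $o(n)$ errors. Rescaling a matrix or adding a constant to its entries does not affect row clustering.

**(T).** By invariance, take all $O_i=I$. Put $\tau^2=\sigma^2d\gtrsim n$. Write the block row $(Y_{il})_{l\in S}$ as $Y_i=\mu_i+G_i\Sigma_i$. Here $\|\mu_i\|\le\sqrt n$, $\|\Sigma_i\|\le2\sigma$, and the $G_i$ are independent standard Gaussian matrices. Then $T_{ij}=\langle Y_{ij},P_{ij}\rangle$, where
$$P_{ij}=Y_iY_j^\top=\mu_i\mu_j^\top+\mu_i\Sigma_jG_j^\top+G_i\Sigma_iY_j^\top .$$
W.h.p. $\max_j\|Y_j\|\lesssim\tau\sqrt n$. For a fixed matrix $Q$ of rank at most $d$, we have $\|G_iQ\|_F\lesssim d\|Q\|$ with probability at least $1-e^{-d^2}$. Since $d^2\gg n$, w.h.p. all $i\ne j$ satisfy $\|P_{ij}\|_F\lesssim\tau^2\sqrt{nd}$.

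Given the $Y_i$, the variables $T_{ij}-J_{ij}\operatorname{Tr}P_{ij}$, $i<j$, are independent centered Gaussians with standard deviation $O(\tau^3\sqrt n)$. Their matrix has norm $O(\tau^3n)$ w.h.p.

When $J_{ij}=1$, $\operatorname{Tr}P_{ij}$ has mean $(1+o(1))md/B$ and variance $O(\tau^4n)$. These fluctuations form a matrix with expected Frobenius norm $O(\tau^2n^{3/2})=O(\tau^3n)$. Finally, $\tau^3/(md)=\sqrt{m/(d^2\lambda^3)}\to0$. Hence $\|\frac B{md}T-J\|=o(n)$ w.h.p., and the best rank-$K$ approximation is within $o(n)$ of $J$ in Frobenius norm.

**(S).** Apply Lemma A.5 with $C=V$, all $Kd$ columns in $\Psi$, and $\vartheta^2=\beta\lambda/K$. Put $\omega=1-\vartheta^{-2}$. Let $\Pi_0$ be the top projector of $\bar W+\vartheta\Psi\Psi^\top$. The spectral gap gives $\Pi=\Pi_0+o(1)$.

Let $\Xi$ be the polar factor of $(I-\Psi\Psi^\top)\Pi_0\Psi$. Since $\Psi^\top\Pi_0\Psi=\omega I+o(1)$,
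$$\Pi_0\Psi=\omega\Psi+\sqrt{\omega(1-\omega)}\,\Xi+o(1).$$
By orthogonal invariance, $\Xi$ is a uniform frame orthogonal to $\Psi$. As $Kd\ll N$, it can be coupled with a standard Gaussian matrix $G$ so that $\Xi=G/\sqrt N+o(1)$ w.h.p. Thus
$$\|\Pi-\Phi\Phi^\top\|_F=o(\sqrt d),\qquad\Phi=\sqrt\omega\,\Psi+\sqrt{(1-\omega)/N}\,G,$$
because the difference has rank at most $2Kd$ and norm $o(1)$.

Let $F_i$ be $\sqrt{|V|}$ times block row $i$ of $\Phi$. These matrices are independent, and
$$\mathbb EF_i^\top F_i=K\omega E_{\kappa(i)}+(1-\omega)I+o(1),$$
where $E_a$ projects onto the $a$th group of $d$ coordinates. For $i\ne j$ this gives
$$\mathbb E\|F_iF_j^\top\|_F^2=Kd\,\big(1-\omega^2+K\omega^2J_{ij}+o(1)\big).$$
Since $\mathbb E\|F_i\|^4\lesssim1$, the Poincaré inequality bounds the variance of $\|F_iF_j^\top\|_F/\sqrt d$ by $O(d^{-2})$. The terms $i=j$ have bounded second moments. So the matrix with entries $|V|\|\Pi_{ij}\|_F/\sqrt{Kd}$ is w.h.p. within $o(n)$, in Frobenius norm, of $\big(\sqrt{1-\omega^2+K\omega^2J_{ij}}\big)$. This is an affine function of $J$ with slope bounded away from zero.

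**(E).** Some candidate partition has $o(n)$ errors. By Lemma A.5 its objective is $\theta+\theta^{-1}+o(1)$. Fix a small $\delta>0$ and put $\vartheta=(1-\delta)\theta>1$. If no cluster fills more than a fraction $1-\delta$ of a part $C$, then
$$\bar Y_C\preceq\bar W+\vartheta\Psi\Psi^\top+o(1),$$
where $\Psi$ contains all the $\Psi_{C,a}$. Its top eigenvalue is at most $\vartheta+\vartheta^{-1}+o(1)$, which is smaller. Therefore each part of the maximizer lies, up to $o(n)$ nodes, in one cluster. By their sizes, different parts correspond to different clusters. ∎

*The assignment step.* Work in the Gaussian model. There are boundedly many batches, so fix one. Condition on $Y_{V\cup S}$, assuming the conclusions of Lemmas A.6 and A.10. Let node $i$ of the batch have label $a$, and let $b\ne a$.

Stack $y_a,y_b$ as $y=\mu+\Sigma G$. Here $G$ is standard Gaussian, $\|\mu\|_F^2\le nd$, and $\Sigma$ is diagonal with entries $(1+o(1))\sigma$. The difference of the two scores is $\operatorname{Tr}(y^\top\tilde My)$, with $\tilde M=M_a\oplus(-M_b)$. By (1), $\operatorname{Tr}(\mu^\top\tilde M\mu)=(1+o(1))N\rho$, where now $N=\beta md$.

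The matrix $\Sigma\tilde M\Sigma$ has zero diagonal. For a symmetric $Q$ with zero diagonal and a standard Gaussian vector $z$, [6, Example 2.12] gives
$$\mathbb P\big(z^\top Qz<-2\|Q\|_F\sqrt t-2\|Q\|t\big)\le e^{-t}.$$
Apply this to $Q=I_d\otimes\Sigma\tilde M\Sigma$, and use the Gaussian tail for the linear term. With probability at least $1-2e^{-t}$, the score difference is at least
$$(1-o(1))N\rho-(2+o(1))\sigma^2\|\tilde M\|_F\sqrt{dt}-O\big(\|\tilde M\|(\sigma^2t+\sigma\sqrt{ndt})\big).\tag{5}$$
Take $t=(1+\varepsilon/8)\log n$. If (5) is positive, a union bound gives exact recovery.

For the projector filter, $N\rho\asymp md$ and $\sigma^2\asymp m/d$. The negative terms are $O(m\sqrt t+mt/d)$. So (5) is positive if $d^2\gg\log n$.

For the polynomial filter, the middle term has size at most $(1+o(1))\sigma^2\sqrt{8N\rho dt}$. The last term is negligible against this bound, since $\sigma^2d\to\infty$ and $t\ll Nd$. Moreover,
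$$\frac{N\rho}{8\sigma^4d}=\alpha\beta\lambda^2\rho\log n .$$
So (5) is positive if
$$\beta^{h+1}\alpha\lambda^3\sum_{k=0}^{h-1}\lambda^k\ge1+\varepsilon/4.\tag{6}$$

*Proof of Theorem 5.1(2) and Theorem 5.2(1).* Add noise until $\lambda+\alpha\lambda^3=1+\varepsilon$. Then $\lambda\lesssim1$, $d\lambda\to\infty$, and Lemma A.4 applies.

By monotone convergence and compactness, some $h_0=h_0(\varepsilon)$ satisfies
$$(1+\varepsilon-z)\sum_{k<h_0}z^k\ge1+\varepsilon/2\qquad\text{for all }z\in[0,1+\varepsilon/2].$$
Choose $B$ so that $\beta^{h_0+1}(1+\varepsilon/2)\ge1+\varepsilon/4$. There are three cases.

- If $\lambda\le\varepsilon/2$, use (T) and degree $h=1$.
- If $\varepsilon/2<\lambda<1+\varepsilon/2$, use (T) and degree $h=h_0$.
- If $\lambda\ge1+\varepsilon/2$, use (E) and the projector filter.

In the first two cases $d^2\lambda^3\gtrsim n\log n$ and (6) holds. In the third, $\beta\lambda\ge1+\varepsilon/4$. This proves Theorem 5.1(2). If $d\gg\sqrt n$, then (T) can replace (E) in the third case, which proves Theorem 5.2(1). ∎

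*Proof of Theorem 5.2(2).* If $d\ge n^{2/3}$, use part (1). Otherwise add noise until $\lambda=K+\varepsilon$, so that Lemma A.4 applies. Choose $B$ with $\beta\lambda>K$, and use (S) with the projector filter. ∎

*Proof of Theorem 5.4(3).* If $d^2\lambda^3>n\log n$, add noise until equality holds. Lemmas A.4 and A.10(T) then apply. The sets $V$ cover all nodes, so combine their partitions after matching names. ∎

### A.4 Proof of Theorem 5.3

We organize the cumulants by multigraphs, following [26, 27]. The *cycle rank* of a multigraph is the number of edges minus the number of vertices plus the number of components.

**Lemma A.11.** Let a multigraph, possibly with loops, have $\ell\ge1$ edges and cycle rank $r$. For independent Haar matrices $U_i$,
$$\Big|\mathbb E\prod_{\text{edges }ij}\langle U_i,U_j\rangle\Big|\le\ell^rd^{2r-\ell}.$$

*Proof.* The expectation vanishes if some degree is odd. Otherwise, use two reductions.

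- Deleting a loop extracts a factor $d$, and lowers both $\ell$ and $r$ by one.
- Integrating out a loopless vertex of degree two merges its edges. This extracts a factor $1/d$, lowers $\ell$ by one, and preserves $r$.

Both factors agree with the change in $d^{2r-\ell}$. The process ends with parameters $\ell',r'$ and all nonzero degrees at least four. Hence $\ell'\le2r'$. By Hölder's inequality and Lemma A.3, the remaining expectation is at most
$$\mathbb E|\operatorname{Tr}U|^{\ell'}\le(\ell')^{\ell'/2}\le\ell^rd^{2r'-\ell'}.\qquad∎$$

For a loopless multigraph $\mathcal H$ on the nodes, with edges $f_1,\dots,f_\ell$, let $c_{\mathcal H}$ be the tensor $\operatorname{cum}(x,A_{f_1},\dots,A_{f_\ell})$. The deterministic diagonal blocks contribute no cumulants. By Theorem A.2, it suffices to bound $\sum_{\ell(\mathcal H)\le D}\sigma^{-2\ell}\|c_{\mathcal H}\|_F^2$.

*Vanishing terms.* The tensor is zero in each of the following cases.

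- Some degree is odd. Negating all blocks incident to that node preserves the joint law.
- Nodes 1 and 2 are not joined in $\mathcal H$. Randomly permuting the label names on the component of node 1 shows that $x$ is independent of the blocks.
- Some component contains neither node. Its blocks are independent of the other variables.

So $\mathcal H$ is connected, has even degrees, and contains 1 and 2. Let $r\ge1$ be its cycle rank, and note that $r+1\le\ell$.

*Size of a term.* Expand the cumulant over partitions of $\{x,f_1,\dots,f_\ell\}$. In a nonzero term, the edges of each part form a subgraph with even degrees. Such a subgraph is determined by its edges outside a fixed spanning tree of $\mathcal H$. Thus at most $(r+1)^{r+1}$ partitions contribute, each with at most $r+1$ parts. Their absolute coefficients sum to at most $(r+1)^{r+1}r!\le\ell^{3r}$.

Consider a part $F$ with $\ell_F$ edges and cycle rank $r_F$. Let $k_F$ of its edges have multiplicity one in $\mathcal H$. The tensor $\mathbb E[\bigotimes_{f\in F}A_f\mid\kappa]$ vanishes unless each of these $k_F$ edges lies within a cluster. They contain a forest with at least $k_F-r_F$ edges, so this event has probability at most $K^{r_F-k_F}$.

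The squared norm of this conditional tensor is $\mathbb E[\prod_f\langle A_f,A_f'\rangle\mid\kappa]$, where $A'$ is a conditionally independent copy. Move each class of parallel edges between clusters onto two fresh vertices. This puts the expectation in the form of Lemma A.11 without increasing the cycle rank. The squared norm is therefore at most $\ell^{r_F}d^{2r_F-\ell_F}$.

The cycle spaces of edge-disjoint subgraphs are linearly independent, so $\sum r_F\le r$. At most $2r$ edges of $\mathcal H$ have a parallel edge, so $\sum k_F\ge\ell-2r$. Since $|x|\le1$,
$$\|c_{\mathcal H}\|_F^2\le\ell^{7r}K^{6r-2\ell}d^{2r-\ell}.$$

*Number of terms.* Encode $\mathcal H$ by an Euler circuit from node 1. Exactly $r$ steps lead to previously visited nodes. Their positions and targets can be chosen in at most $\ell^{2r}$ ways. One of the other $\ell-r$ steps leads to node 2. So there are at most $\ell^{2r+1}n^{\ell-r-1}$ multigraphs.

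Using $1/(\sigma^2d)=K\lambda/n$, the total is at most
$$\frac1n\sum_{\ell\le D}\ell\Big(\frac\lambda K\Big)^\ell\sum_{r\ge1}\Big(\frac{\ell^9K^6d^2}n\Big)^r\le\frac{2K^6d^2}{n^2}\sum_{\ell\ge1}\ell^{10}\Big(\frac\lambda K\Big)^\ell\lesssim\frac{d^2}{n^2}.\qquad∎$$

## Appendix B. Proof of the lemmas in Appendix A.1

### B.1 Proof of Lemma A.3

By continuity, assume $S=MM^\top$ is positive definite. Let $Z_\mu$ be the zonal polynomial of a partition $\mu$. Put $\Omega_\mu=Z_\mu(S)/Z_\mu(I_d)$, with $\Omega_\mu=0$ if $\mu$ has more than $d$ parts. We use four classical facts.

1. $Z_\mu(I_t)=\prod_{(i,j)\in\mu}(t+2j-i-1)$ [21, VII.2].
2. $(\operatorname{Tr}S)Z_\mu=\sum_i\pi_iZ_{\mu+e_i}$. The coefficients $\pi_i=\pi_i(\mu)\ge0$ do not depend on the dimension, and vanish unless $\mu+e_i$ is a partition [21, VI.6 and VI.10].
3. If $(\operatorname{Tr}S)^k=\sum_{|\mu|=k}w_\mu Z_\mu(S)$, then $\mathbb E\langle M,U\rangle^{2k}=(2k-1)!!\sum_{|\mu|=k}w_\mu\Omega_\mu$ [23, Theorem 7.4.1].
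4. $\Omega_\mu=\mathbb E\prod_{i\le d}t_i^{\mu_i}$, where $t_i$ is the ratio of the $i$th to the $(i-1)$th leading principal minor of $USU^\top$ [16, Chapter XI].

Use fact 4 to define $\Omega$ for all exponent vectors of length $d$. We claim that $\Omega_{\mu+e_i}$ is nonincreasing in $i$. This is an instance of the majorization inequalities of [22], and has a short direct proof.

For $i<d$, condition on $U$ and multiply it by a uniform rotation of coordinates $i,i+1$. This fixes the other $t_l$ and the product $t_it_{i+1}=\det Q$, where $Q$ is the relevant $2\times2$ Schur complement. Also $t_i=v^\top Qv$ for a uniform unit vector $v$, and $t_{i+1}\le v_\perp^\top Qv_\perp$. So $t_i-t_{i+1}$ has nonnegative mean.

Both $t_i^{\mu_i-\mu_{i+1}}$ and $t_i-\det Q/t_i$ are nondecreasing in $t_i$. By Chebyshev's association inequality, their product has nonnegative mean. This proves the claim for $i<d$, and the case $i=d$ is trivial.

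Let $c_i=2\mu_i+1-i$, which decreases in $i$. Evaluating fact 2 at $I_t$ for all large $t$ gives $\sum\pi_i=1$ and $\sum\pi_ic_i=0$. A second use of the association inequality gives
$$(\operatorname{Tr}S)\,\Omega_\mu=\sum_i\pi_i(d+c_i)\Omega_{\mu+e_i}\ge d\sum_i\pi_i\Omega_{\mu+e_i}.$$
The weights $w_\mu$ are generated by iterating fact 2. By induction, $\sum_{|\mu|=k}w_\mu\Omega_\mu\le(\operatorname{Tr}S/d)^k$. Fact 3 gives the moment bound. Odd moments vanish, so the exponential bound follows. ∎

### B.2 Proof of Lemma A.4

Let $\gamma=\lambda/m$. After division by $\sigma$, a block between clusters is $U/\sigma+G$ in one model and $N(0,(1+\gamma)I)$ in the other. Put $b=(1+\gamma)/(1+2\gamma)$ and $z=\gamma^2/(1+2\gamma)$. Gaussian integration shows that the $\chi^2$-divergence of the first law from the second satisfies
$$1+\chi^2=(1+z)^{d^2/2}e^{-d^2z}\,\mathbb Ee^{bd\gamma\operatorname{Tr}U}.$$
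Since $b^2\gamma^2=z(1+z)$, Lemma A.3 gives
$$\log(1+\chi^2)\le d^2z^2/2\le d^2\gamma^4/2.$$
The blocks are conditionally independent. The total Kullback–Leibler divergence is thus $O(n^2d^2\gamma^4)=O(d^2\lambda^4/n^2)$. Apply Pinsker's inequality. ∎

### B.3 Proof of Lemma A.5

Fix $C$, a polynomial $f$ and $\delta>0$. Replace $f$ by a bounded Lipschitz function agreeing with it on $[-3,3]$. For a unit vector $v$, the quantities $\|\bar W\|$, $N^{-1}\operatorname{Tr}f(\bar W)$ and $v^\top f(\bar W)v$ are $O(N^{-1/2})$-Lipschitz in the Gaussian entries. The first has mean $2+o(1)$. The other two have mean $\int f\,d\mu_{\rm sc}+o(1)$, by Wigner's theorem and orthogonal invariance.

Use Gaussian concentration and a net of size $9^{Kd}=e^{o(N)}$. With probability at least $1-e^{-cN}$, we get $\|\bar W\|\le2+\delta$ and
$$\Big|N^{-1}\operatorname{Tr}f(\bar W)-\int f\,d\mu_{\rm sc}\Big|\le\delta,\qquad\Big\|\Psi^\top f(\bar W)\Psi-\Big(\int f\,d\mu_{\rm sc}\Big)I\Big\|\le\delta .$$
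Since $N\gg n$, a union bound covers all $C$. We may let $\delta\to0$ and the number of monomials covered tend to infinity sufficiently slowly.

(a) The $N(0,1/d)$ entries between clusters form a matrix of norm $O(\sqrt n)$ with probability $1-O(e^{-n})$. This is $o(\sigma\sqrt N)$, which gives the decomposition. The spikes have bounded norm and rank $o(N)$, so they do not affect normalized traces in the limit.

(b) Put $\Psi_l=p_l(\bar W)\Psi$. Then $\Psi_k^\top\Psi_l=\mathbf 1\{k=l\}I+o(1)$, and
$$H\Psi_0=\Psi_1+\vartheta\Psi_0+o(1),\qquad H\Psi_l=\Psi_{l+1}+\Psi_{l-1}+o(1)\quad(l\ge1).$$
Induction gives $p_k(H)\Psi=\sum_{l=0}^k\vartheta^{k-l}\Psi_l+o(1)$. Multiply by $\Psi^\top$.

(c) Let $\Phi=\sqrt{1-\vartheta^{-2}}\sum_{l\le k}\vartheta^{-l}\Psi_l$, with $k\to\infty$ slowly. The same relations give
$$\Phi^\top\Phi=I+o(1),\qquad H\Phi=(\vartheta+\vartheta^{-1})\Phi+o(1).$$
By interlacing, all but $r$ eigenvalues of $H$ are at most $2+o(1)$. Hence $\Pi=\Phi\Phi^\top+o(1)$, and the assertions follow. ∎

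### B.4 Proof of Lemma A.6

By Lemma A.5(a), $\bar Y_C=\bar W+\theta\Psi_{C,a}\Psi_{C,a}^\top+o(1)$. Erasing the diagonal blocks of a matrix $Q$ subtracts $\sum_{j\in C\cap C_b}\operatorname{Tr}Q_{jj}$ from $\operatorname{Tr}(X_{C,b}^\top QX_{C,b})$.

(a) Let $f=\sum_{k=1}^h\theta^kp_k$, so that $\int f\,d\mu_{\rm sc}=0$ and $\int f^2d\mu_{\rm sc}=\rho$. Lemma A.5(a), applied to $f^2/\rho$, gives the Frobenius bound. The operator bound follows from $\|\bar Y_C\|\lesssim1$.

Suppose $\lambda\gtrsim1$, so $\rho\asymp1$. Lemma A.5(b) gives
$$\operatorname{Tr}\big(X_{C,a}^\top f(\bar Y_C)X_{C,a}\big)=(1+o(1))N\rho.$$
The diagonal correction is $o(N)$, because $\operatorname{Tr}f(\bar Y_C)=o(N)$ and $|C\setminus C_a|=o(n)$. For $b\ne a$, (1) follows from $\|X_{C,b}\|_F^2=o(N)$.

Suppose instead $h=1$. With $k=|C\cap C_b|$, the variable $\operatorname{Tr}(X_{C,b}^\top Y_C^\circ X_{C,b})$ is Gaussian with mean $k(k-1)d$ and variance $2\sigma^2k(k-1)d$. With probability $1-O(e^{-n})$, its deviation is, for all $C$ and $b$,
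$$O(\sigma n\sqrt{nd})=O(n^2/\sqrt\lambda)=o(n^2d).$$
Multiplying by $\theta/(\sigma\sqrt N)$ gives (1).

(b) The norm bounds are immediate, and the diagonal correction is at most $d=o(N)$. Lemma A.5(c) gives (1) for $b=a$. For $b\ne a$, again use $\|X_{C,b}\|_F^2=o(N)$. ∎
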